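# Analysis of the $(\mu/\mu_I,\lambda)$-Evolution Strategy with Repair by Projection Applied to a Linear Problem on the Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a circular cone with a linear objective, an evolution strategy that repairs by projection has been predicted to converge as on the sphere model, whatever the opening angle. It is shown that this does not extend to the nonnegative orthant. The results concern the exact stochastic process with fixed $\mu<\lambda$, started on the axis of the orthant, as the dimension $N$ grows.

If all offspring of a generation share one mutation strength, the best possible control needs $(1+o(1))N\ln N\ln(1/\varepsilon)/(\mu c_{\mu/\mu,\lambda}^2)$ generations to shrink every coordinate by a factor $\varepsilon$, provided that $\varepsilon\to0$ and $\ln(1/\varepsilon)=N^{o(1)}$. This is $\frac12\ln N$ times the sphere value.

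Self-adaptation with $\tau=\alpha/\sqrt N$, $0<\alpha\le1$, and a fixed initial normalized mutation strength converges prematurely, under a condition on $\mu$ and $\lambda$ that the $(3/3_I,10)$-strategy, among others, satisfies. With probability at least $1-\eta$, the parental fitness never falls below a positive fraction of its initial value that depends on $\eta$ but not on $N$.

## I. Introduction

The theory of evolution strategies (ESs) under constraints is built on a few model problems. Convergence rates and parameter recommendations derived from them are useful to the extent that they survive a change of model. It therefore matters which features of a model are responsible for a result.

Repair of infeasible offspring at a single linear constraint has been studied by Arnold [1]. A Markov chain analysis of resampling at such a constraint is given in [2]. Resampling has been treated for a circular cone in [3].

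Spettel and Beyer [4] have analyzed the $(\mu/\mu_I,\lambda)$-$\sigma$-Self-Adaptation ES ($\sigma$SA-ES) with projection on a circular cone. Their mean value approximation predicts that the cone behaves like a sphere. The maximal normalized progress rate is $\mu c_{\mu/\mu,\lambda}^2/2$ regardless of the opening angle, and the optimal learning parameter is that of the sphere, roughly $1/\sqrt{2N}$. Cumulative step size adaptation is treated in [5].

Lower bounds for isotropic mutations of order $N$ steps per halving of the distance are due to Jägersküpper [6]. Linear convergence of step-size adaptive ESs has recently been proved near smooth nondegenerate minima; see [7] and the references there. Premature convergence has been proved for elitist strategies [8], [9]. A mean value analysis indicates that self-adaptation can fail on the sharp ridge [10].

This paper asks whether projection turns a cone into a sphere even if the cone is not round. The question is answered for the nonnegative orthant. This is the local shape of a box at a corner, and projection onto nonnegative points is used in practical ESs [11]. The answer is negative in two ways, for fixed $\mu,\lambda$, large $N$, and a start on the axis.

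1. Every control of a common mutation strength loses a factor $\frac12\ln N$ against the sphere rate, for accuracies $\varepsilon\to0$ with $\ln(1/\varepsilon)=N^{o(1)}$. This factor is sharp (Theorem 1).
2. The algorithm of [4], with the population sizes and the learning parameter used there and a fixed initial normalized mutation strength, gains only a factor that is bounded in probability, however long it runs (Theorem 2).

To my knowledge, neither effect has been established before.

The problem is stated in Section II and the algorithm in Section III. Section IV first treats a single generation and then the whole run. Section V discusses the results. The longer derivations are in the appendices.

## II. Optimization Problem

The problem is

$$f(\mathbf x)=\sum_{i=1}^N x_i\to\min!\qquad\text{subject to }x_1,\dots,x_N\ge0. \tag{1}$$

As in [4], the feasible region is a convex cone, the optimizer is its apex, and the gradient $\mathbf 1=(1,\dots,1)^T$ points along its axis of symmetry. Only the cross-section has changed, from a ball to a regular simplex.

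Write $t_\pm=\max(\pm t,0)$. The Euclidean projection of $\mathbf y$ onto the orthant is $\mathbf y_+$, taken coordinatewise.

## III. Algorithm

Let $1\le\mu<\lambda$. One generation of the $\sigma$SA-ES maps $(\mathbf x^{(g)},\sigma_g)$ to the next state as follows.

1. For $l=1,\dots,\lambda$, draw independent $n_l\sim\mathcal N(0,1)$ and $\mathbf z_l\sim\mathcal N(\mathbf 0,\mathbf I)$.
2. Set $\tilde\sigma_l=\sigma_ge^{\tau n_l}$ and $\tilde{\mathbf x}_l=(\mathbf x^{(g)}+\tilde\sigma_l\mathbf z_l)_+$.
3. Rank the offspring by $f(\tilde{\mathbf x}_l)$, breaking ties by index.
4. Set $\mathbf x^{(g+1)}=\langle\tilde{\mathbf x}\rangle$ and $\sigma_{g+1}=\langle\tilde\sigma\rangle$, where $\langle\cdot\rangle$ is the mean over the $\mu$ best offspring.

This is Algorithm 1 of [4] with the cone replaced.

In the *controlled ES*, all offspring use $\tilde\sigma_l=\sigma_g$, and $\sigma_g>0$ is an arbitrary, possibly randomized, function of the past. This includes cumulative step size adaptation and rules that know the position of the optimizer. In both cases, $f_g=f(\mathbf x^{(g)})$.

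## IV. Theoretical Analysis

### A. The Probabilistic Approach

On the orthant, the position cannot be reduced to two numbers, and the fluctuations of single coordinates determine the outcome. They are therefore kept throughout.

The parameters $\mu$ and $\lambda$ are fixed and $N\to\infty$. The letter $C$ denotes positive constants that depend on neither $N$ nor the state. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$. All error terms are uniform in the state. Put $K=\ln N$.

With $Y_{1;\lambda}\le\dots\le Y_{\lambda;\lambda}$ the standard normal order statistics, the progress coefficients [12] are

$$c=c_{\mu/\mu,\lambda}=-\frac1\mu\sum_{m=1}^\mu \mathrm E[Y_{m;\lambda}],\qquad e_{11}=e^{1,1}_{\mu,\lambda}=\frac1\mu\sum_{m=1}^\mu \mathrm E[Y_{m;\lambda}^2]-1. \tag{2}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\mathbf u=\mathbf x/\sigma$, define

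$$p=\frac1N\sum_i\Phi(-u_i)\le\frac12,\qquad R=\sum_i\mathrm E[(u_i+z_i)_-]. \tag{3}$$

For an offspring with mutation strength $\sigma$, the expected fraction of repaired coordinates is $p$ and the expected fitness cost of the repair is $\sigma R$. Splitting the coordinates according to whether $\Phi(-u_i)\le\eta$ gives, for every $\eta>0$,

$$p\le\eta+C_\eta R/N. \tag{4}$$

Three standard tools are used.

**(G) Gaussian inequalities [13].** If a set has standard Gaussian measure $\Phi(a)$, its $t$-neighborhood has measure at least $\Phi(a+t)$. An $L$-Lipschitz function of a standard normal vector deviates from its mean by more than $tL$ with probability at most $2e^{-t^2/2}$. A locally Lipschitz function $v$ satisfies $\operatorname{Var}v\le\mathrm E\|\nabla v\|^2$. With $\mathcal I=\phi\circ\Phi^{-1}$, isoperimetry and the coarea formula give, for measurable $h\ge0$,

$$\mathrm E[h(v)\|\nabla v\|]\ge\int h(y)\,\mathcal I(\Pr[v\le y])\,\mathrm dy. \tag{5}$$

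**(M) Monotone coupling [14], [15].** Suppose a law has a square-integrable, coordinatewise nondecreasing density with respect to a product measure. Then a sample of that law can be coupled to lie coordinatewise above a sample of the product measure.

**(B) Brownian embedding [16].** Suppose that, given the past, each vector of a sequence has law $\mathcal N(\mathbf 0,v_g\mathbf I)$, with $v_g$ determined by the past. Then the partial sums equal $\mathbf W(\sum v_g)$ for a standard Brownian motion $\mathbf W$ on an extended probability space.

### B. The Microscopic Aspects

#### 1) The Progress of Single Coordinates

Selection couples the coordinates. The first lemma shows that a large set of them can nevertheless be bounded below by independent random walks.

**Lemma 1.** *Consider the controlled ES and a fixed set $J$ of $\lceil N/K^4\rceil$ indices. In every state, $\langle\mathbf z\rangle$ can be coupled with independent $\mathcal N(0,1/\mu)$ variables $\zeta_i$, $i\in J$, such that, except with negligible probability,*

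$$\langle\mathbf z\rangle_i\ge\zeta_i-\frac{(1+o(1))\,c}{(1-p)\sqrt N}\qquad\text{for all }i\in J. \tag{6}$$

The second lemma gives the matching drift away from the boundary.

**Lemma 2.** *For the controlled ES, if $u_i\ge K$, then $\mathrm E\langle\mathbf z\rangle_i\le-(1-o(1))c/\sqrt N$ and $\mathrm E\langle\mathbf z\rangle_i^2=1/\mu+o(1)$.*

Both are derived in Appendices A and B.

#### 2) The Self-Adaptation Response

The self-adaptation response (SAR) is $\psi=\mathrm E[\langle\tilde\sigma\rangle/\sigma-1]$. It is analyzed under the assumptions

$$\tau=\alpha/\sqrt N\ \text{ with fixed }0<\alpha\le1,\qquad c^2>\tfrac12+e_{11}. \tag{7}$$

The second condition says that a random one of $Y_{1;\lambda},\dots,Y_{\mu;\lambda}$ has variance below $1/2$. For $\lambda=10$ and $\mu=1,2,3$, the strategies compared in [4], this variance is approximately $0.34$, $0.35$, and $0.38$.

**Lemma 3.** *Assume (7). There are constants $\theta,\kappa>0$ such that, for all large $N$, the quantity $Z_g=\sigma_g+\theta\tau^2f_g/\sqrt N$ satisfies, conditionally on any state,*

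$$\mathrm E[Z_{g+1}]\le Z_g-\kappa\tau^2\sigma_g. \tag{8}$$

*Moreover,*

$$\mathrm E\langle\tilde\sigma\mathbf z\rangle_i\ge-C\sigma/\sqrt N, \tag{9}$$

$$|\psi|\le C\tau^2\Big(1+N^{-1/2}\sum_ie^{-2u_i}\Big). \tag{10}$$

The derivation is in Appendix C. Inequality (8) expresses a balance. Where repair is cheap, the fitness decreases in expectation. Where it is expensive, the mutation strength does.

### C. The Evolution Dynamics

#### 1) The ES with Optimal Mutation Strength Control

Let $T_\varepsilon$ be the first generation with $\|\mathbf x^{(g)}\|_\infty\le\varepsilon$, and put

$$T^*=\frac{N\ln N}{\mu c^2}\,\ln\frac1\varepsilon. \tag{11}$$

**Theorem 1.** *Consider the controlled ES with $\mathbf x^{(0)}=\mathbf 1$. Let $\varepsilon=\varepsilon_N\to0$ with $\ln(1/\varepsilon)=N^{o(1)}$, and fix $\eta>0$.*

*(a) $\Pr[T_\varepsilon\le(1-\eta)T^*]\to0$, uniformly over all controls.*

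*(b) For a suitable deterministic geometric sequence $\sigma_g$, $\Pr[T_\varepsilon\le(1+\eta)T^*]\to1$.*

It suffices to prove both parts for small $\eta$, with $O(\eta)$ in place of $\eta$.

*Proof of (a).* Since $T^*=N^{1+o(1)}$, the following three properties hold for all generations before $T^*$ with probability $1-o(1)$.

First, (6) holds in every generation, with vectors $\boldsymbol\zeta^{(g)}$ that are independent of the past.

Second, by (G), the fitness of every offspring is at least its conditional mean minus $\sigma_gK\sqrt N$. That mean equals $f_g+\sigma_gR_g$ and is at least $\sigma_gN\phi(0)$. Hence

$$f_{g+1}\ge f_g+\sigma_g(R_g-K\sqrt N),\qquad f_{g+1}\ge\sigma_gN/3. \tag{12}$$

Third, for each generation $s$, use (B) to write $\sum_{g=s}^{t-1}\sigma_g\boldsymbol\zeta^{(g)}=\mathbf W^s\big(\mu^{-1}\sum_{g=s}^{t-1}\sigma_g^2\big)$. Then

$$\max_{i\in J}W_i^s(v)\ge\sqrt{2(1-\eta)v\ln N}\qquad\text{for all }v\in[\varepsilon^2/N,\,e^{N^2}]. \tag{13}$$

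To see this, cover the range by $O(N^2)$ intervals $[v_0,(1+\eta/2)v_0]$. A coordinate satisfies the bound on a whole interval if

$$W_i^s(v_0)\ge\sqrt{v_0}\,\big(\sqrt{2(1-\eta/2)\ln N}+1\big)$$

and it then drops by at most $\sqrt{v_0}$. This has probability $N^{-1+\eta/2-o(1)}$. By independence, all $i\in J$ fail with probability at most $\exp(-N^{\eta/3})$. A union bound over the intervals and over $s$ gives (13).

The rest of the argument is deterministic. Suppose $\|\mathbf x^{(T)}\|_\infty\le\varepsilon$ with $T\le T^*$, and put

$$S_s=\sum_{g=s}^{T-1}\sigma_g,\qquad Q_s=\sum_{g=s}^{T-1}\sigma_g^2.$$

By (12), $f_{g+1}\ge f_g/2$. Thus $\sigma_g\le3f_{g+1}/N\le3\cdot2^T$, and so $Q_s\le e^{N^2}$. Summing the first inequality of (12) gives

$$\sum_{g=s}^{T-1}\sigma_gR_g\le\varepsilon N-f_s+K\sqrt N\,S_s. \tag{14}$$

For $s=0$, this implies $S_0\ge\sqrt N/(2K)$ and hence $Q_0\ge S_0^2/T\ge\mu\varepsilon^2/N$.

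Together, (4) and (14) give

$$\sum_{g=s}^{T-1}\sigma_gp_g\le(\eta+o(1))S_s+C_\eta\varepsilon.$$

Put $b=(1+3\eta)c/\sqrt N$. Projection never decreases a coordinate, and $1/(1-p)\le1+2p$. Summing (6) therefore yields

$$\varepsilon\ge x_i^{(T)}\ge x_i^{(s)}+W_i^s(Q_s/\mu)-bS_s-\varepsilon\qquad(i\in J).$$

Define $U_s=S_s+2\varepsilon/b$ and $\Lambda=2(1-\eta)\ln N/(\mu b^2)$. By (13),

$$Q_s\le U_s^2/\Lambda\quad(0\le s\le T),\qquad U_0/U_T\ge1/(2\varepsilon). \tag{15}$$

If $Q_s/\mu$ lies below the range of (13), the first inequality holds because $U_s\ge2\varepsilon/b$.

It remains to show that (15) forces $T$ to be large. Let $y_g=\sigma_g/U_g=1-U_{g+1}/U_g$ and $\Gamma=\sum_{g<T}y_g$. Summation by parts gives

$$\sum_{g<T}y_g^2=\frac{Q_0}{U_0^2}+\sum_{g=1}^{T-1}Q_g\Big(\frac1{U_g^2}-\frac1{U_{g-1}^2}\Big)\le\frac1\Lambda\Big[1+\sum_{g=1}^{T-1}\big(1-(1-y_{g-1})^2\big)\Big]\le\frac{1+2\Gamma}{\Lambda}.$$

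By the Cauchy–Schwarz inequality,

$$T\ge\frac{\Lambda\Gamma^2}{1+2\Gamma}\ge\frac\Lambda2\Big(\Gamma-\frac12\Big).$$

By (15), $y_g\le\Lambda^{-1/2}$. Hence $\Gamma\ge(1-\Lambda^{-1/2})\ln(U_0/U_T)\ge(1-o(1))\ln(1/\varepsilon)$. It follows that $T\ge(1-O(\eta))T^*$. ∎

*Proof of (b).* Now put

$$b=\frac c{\sqrt N},\quad\gamma=\frac{(1-2\eta)^3\mu c^2}{N\ln N},\quad\sigma_g=\frac{\gamma}{\eta b}(1-\gamma)^g,\quad T=\Big\lceil\frac1\gamma\ln\frac1{\eta\varepsilon}\Big\rceil.$$

Call coordinate $i$ *free* in generation $g$ if $x_i^{(g)}\ge K\sigma_g$. In that case let $d_g$ be $\langle\mathbf z\rangle_i$ minus its conditional mean. Otherwise let $d_g=0$. By Lemma 2 and $|\langle\mathbf z\rangle_i|\le\max_l|z_{l,i}|$, conditionally on the past,

$$\mathrm E[e^{td_g}]\le\exp\big((1+o(1))t^2/(2\mu)\big)\qquad(|t|\le N^{-1/4}). \tag{16}$$

Let $M_s=\sum_{g=s}^{T-1}\sigma_gd_g$. Since $\sum_{g\ge s}\sigma_g^2=\sigma_s^2/(\gamma(2-\gamma))$, the Chernoff bound gives

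$$\Pr[M_s>(1-2\eta)b\sigma_s/\gamma]\le\exp\big(-(1-o(1))(1-2\eta)^2\mu b^2/\gamma\big)=N^{-1/(1-2\eta)+o(1)}.$$

This permits a union bound over all $i$ and all $s\le T$ that are multiples of $N$, since there are $N^{1+o(1)}$ such pairs.

Within the $N$ generations after such an $s$, (16) and Doob's inequality show that $M$ changes by at most $\sigma_s\sqrt NK^{3/4}=o(b\sigma_s/\gamma)$, except with negligible probability. Meanwhile $\sigma$ changes by a factor $1-o(1)$. Hence, with probability $1-o(1)$,

$$M_s\le(1-2\eta+o(1))\,b\sigma_s/\gamma\qquad\text{for all }i\text{ and all }s\le T.$$

It may also be assumed that all $|z_{l,i}|\le K$, so that free coordinates are not repaired.

Fix $i$, and let $s\le T$ be minimal such that $i$ is free in generations $s,\dots,T-1$. If $s=0$, then $x_i^{(s)}=1$. Otherwise $x_i^{(s)}\le2K\sigma_{s-1}$. In both cases $x_i^{(s)}\le\eta b\sigma_s/\gamma$. By Lemma 2,

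$$x_i^{(T)}\le x_i^{(s)}+M_s-(1-o(1))\frac{b(\sigma_s-\sigma_T)}\gamma\le\frac{b\sigma_T}\gamma=\frac{(1-\gamma)^T}\eta\le\varepsilon.$$

Finally, $T\le(1+O(\eta))T^*$. ∎

#### 2) The ES with Self-Adaptation

Started on the axis, the $\sigma$SA-ES first spreads its coordinates. This transient phase is treated in Appendix D.

**Lemma 4.** *Assume (7), $\mathbf x^{(0)}=\mathbf 1$, and $\sigma_0=\sigma^*/\sqrt N$ with fixed $\sigma^*>0$. For every $\eta>0$ and $\ell>0$, there are $\delta,\rho>0$ such that, for all large $N$, the following holds with probability at least $1-\eta$. Up to generation $M=\lfloor\delta N\rfloor$ one has $f_g\ge N/4$, and at least $\rho N$ coordinates of $\mathbf x^{(M)}$ exceed $\ell$.*

Here $\sigma^*=N\sigma_0/\|\mathbf x^{(0)}\|$ is the normalized mutation strength of the sphere model. Put $A_g=f_g/N+\sqrt N\sigma_g$.

**Theorem 2.** *Consider the $\sigma$SA-ES under assumption (7).*

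*(a) For all large $N$ and every initial state, $\mathrm E\sum_{g\ge0}\sigma_g\le C\sqrt NA_0$, and $\mathbf x^{(g)}$ converges almost surely. For each $i$ with $x_i^{(0)}>0$,*

$$\Pr\big[\inf_gx_i^{(g)}\le x_i^{(0)}/2\big]\le CA_0/x_i^{(0)}. \tag{17}$$

*(b) Let $\mathbf x^{(0)}=\mathbf 1$ and $\sigma_0=\sigma^*/\sqrt N$ with fixed $\sigma^*>0$. For every $\eta>0$, there is $\rho_0>0$ such that, for all large $N$,*

$$\Pr[f_g\ge\rho_0f_0\ \text{ for all }g\ge0]\ge1-\eta.$$

*In particular, the probability of convergence to the optimizer tends to $0$ as $N\to\infty$.*

*Proof of (a).* By (8), $Z_g$ is a nonnegative supermartingale and $\kappa\tau^2\,\mathrm E\sum_g\sigma_g\le Z_0$. Since $\sqrt NZ_g$ and $A_g$ agree up to constant factors,

$$\mathrm E\sum_g\sigma_g\le C\sqrt NA_0,\qquad\Pr[\sup_gA_g>y]\le CA_0/y. \tag{18}$$

A coordinate moves by at most $C\sigma_g$ per generation in conditional expectation. Its total movement is therefore finite almost surely, which proves convergence.

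Let $y=x_i^{(0)}$. By (9),

$$x_i^{(g)}\ge y+M_g-CN^{-1/2}\sum_{j\ge0}\sigma_j,$$

where $M_g$ is a martingale with $M_0=0$ whose increments have conditional variance at most $C\sigma_g^2$. By (18), the subtracted term reaches $y/4$ with probability at most $CA_0/y$.

Let $\nu$ be the first generation with $A_g>y$. Then $\Pr[\nu<\infty]\le CA_0/y$. Before $\nu$ one has $\sigma_g\le y/\sqrt N$, so $\mathrm E\sum_{g<\nu}\sigma_g^2\le CyA_0$. Doob's inequality gives $\Pr[\sup_g|M_{g\wedge\nu}|\ge y/4]\le CA_0/y$. Adding the three probabilities proves (17).

*Proof of (b).* By (18), there is a constant $a$ with $\Pr[\sup_gA_g>a]\le\eta/3$. Choose $\ell$ such that $Ca/\ell\le\eta/6$, with $C$ from (17). Apply Lemma 4 with $\eta/3$ and $\ell$.

Condition on a history up to generation $M$ that satisfies its conclusion and has $A_M\le a$. By (17), each coordinate above $\ell$ later falls to $\ell/2$ with probability at most $\eta/6$. By Markov's inequality, more than half of them do so with probability at most $\eta/3$. Otherwise $f_g\ge\rho\ell N/4$ for all $g\ge M$. Take $\rho_0=\min(1,\rho\ell)/4$. ∎

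## V. Results and Conclusions

The equivalence between a cone and the sphere model depends on the shape of the cone. Theorem 1 corresponds to an optimal normalized progress rate of

$$\hat\varphi^*_{\text{orthant}}\simeq\frac{\mu c^2}{\ln N},\qquad\text{compared with}\qquad\hat\varphi^*=\frac{\mu c^2}{2}$$

as predicted for circular cones in [4]. Since $\|\mathbf x\|_\infty\le f(\mathbf x)\le N\|\mathbf x\|_\infty$, the theorem also gives the time to reach $f_g\le\varepsilon f_0$ if, in addition, $\ln(1/\varepsilon)/\ln N\to\infty$. The gain $\mu c^2$ from selection and recombination is retained. A fixed schedule attains the optimum, so feedback brings no gain to leading order.

The proofs show where the loss comes from. Selection gives the free coordinates the same drift, about $\sigma c/\sqrt N$, whatever their size. A coordinate that lags behind receives no extra push, and the mutation strength has to wait for the unluckiest of $N$ coordinates. This resembles the coupon collector factor for mutation-based search on bit strings [17].

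Self-adaptation does not wait. By (9) and (18), the expected total drift available to any coordinate is bounded by a constant times $A_g$. When the mutation strength is at its natural scale, this is a constant times the average coordinate. Coordinates far above the average are therefore likely to be left behind. The situation is then similar to the sharp ridge of [10]. Lemma 4 shows that the ES creates such a ridge by itself from a symmetric start.

Several limitations remain.

- The results are asymptotic in $N$, with fixed population sizes and isotropic mutations. They do not identify the dimension from which the effects are visible in experiments.
- Theorem 1 does not cover exponentially long runs, in which offspring may be projected exactly onto the apex by chance.
- Theorem 2 does not show that the limit is nonoptimal with probability one for fixed $N$.

Two questions suggest themselves for future work. The first is whether a learning parameter with $\tau^2$ of order $1/(N\ln N)$, together with a suitable initial mutation strength, realizes the order of (11). The second is how the factor $\ln N$ emerges on products of circular cones, which interpolate between (1) and the problem of [4].

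## Appendix A. Derivation of the Selection Probability

For $\mathbf v\in\mathbb R^n$, $1\le m\le n$, and standard normal $\mathbf z$, let

$$B(\mathbf z)=\max_{|S|\ge m}\sum_{i\in S}(v_i+z_i).$$

This equals $\sum_i(v_i+z_i)_+$ whenever at least $m$ terms are positive. Let $H$ be its distribution function, $\Psi=\Phi^{-1}\circ H$, and $\beta=\sqrt n/m$.

**Lemma A1.** *The function $\Psi$ is Lipschitz, and $1/\sqrt n\le\Psi'\le\beta$ almost everywhere.*

*Proof.* Let $t\ge0$. The function $B$ is $\sqrt n$-Lipschitz, so (G) gives $\Psi(y+t\sqrt n)\ge\Psi(y)+t$.

Further, $B(\mathbf z-t\mathbf 1)\le B(\mathbf z)-tm$, so $\{B\le y+tm\}\subset\{B\le y\}+t\mathbf 1$. By the Neyman–Pearson lemma, translating a set of Gaussian measure $\Phi(a)$ by $\mathbf h$ gives a set of measure at most $\Phi(a+\|\mathbf h\|)$. Hence $\Psi(y+tm)\le\Psi(y)+t\sqrt n$. ∎

For independent copies $B_1,\dots,B_\lambda$ and offsets $\mathbf a\in\mathbb R^\lambda$, let $L(\mathbf a)$ be the probability that the $\mu$ smallest values $B_l+a_l$ are those with $l\le\mu$. It is nonincreasing in $a_1,\dots,a_\mu$, and $L(\mathbf 0)=1/\binom\lambda\mu$. Let $\mathbf e$ consist of $\mu$ ones followed by zeros.

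**Lemma A2.** *The function $t\mapsto L(\mathbf a+t\mathbf e)$ is Lipschitz. As long as $\beta\|\mathbf a+t\mathbf e\|_\infty=o(1)$, it equals $(1+o(1))L(\mathbf 0)$ and satisfies, almost everywhere,*

$$(1-o(1))\frac{\mu c}{\sqrt n}\le-\frac{\mathrm d}{\mathrm dt}\ln L(\mathbf a+t\mathbf e)\le(1+o(1))\mu c\beta.$$

*Proof.* With $X=\max_{k\le\mu}(B_k+a_k+t)$,

$$L(\mathbf a+t\mathbf e)=\mathrm E\prod_{l>\mu}\big(1-H(X-a_l)\big).$$

The variable $Y=\max_{k\le\mu}\Psi(B_k)$ is the maximum of $\mu$ independent standard normal variables. By Lemma A1, $\Psi(X-a_l)=Y+o(1)$ uniformly. This proves the claim about $L$.

Now differentiate, using $H'=\Psi'\phi(\Psi)$. The negative derivative of $L$ lies between $1/\sqrt n$ and $\beta$ times

$$(\lambda-\mu)\,\mathrm E\big[\phi(Y)(1-\Phi(Y))^{\lambda-\mu-1}\big]+o(1)=\mu cL(\mathbf 0)+o(1).$$

The equality is the integral formula $c=(\lambda-\mu)\binom\lambda\mu\int\phi^2\Phi^{\mu-1}(1-\Phi)^{\lambda-\mu-1}$ of [12]. ∎

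## Appendix B. Derivation of the Progress of Single Coordinates

Scale to $\sigma=1$. Let $J$ be the set of Lemma 1, or $J=\{i\}$ for Lemma 2.

Center $\sum_{j\in J}(u_j+z_j)_+$ by subtracting its mean in the first case and $u_i$ in the second. Truncate the result to $[-K\sqrt{|J|},K\sqrt{|J|}]$ and call it $a(\mathbf z_J)$. On the other coordinates, form $B$ as in Appendix A with $v_j=u_j$ and

$$m=\lfloor(1-p)N-|J|-K\sqrt N\rfloor.$$

By (G) and Hoeffding's inequality, the fitness equals $a+B$ plus a constant, except with negligible probability. It thus suffices to consider ranking by $a+B$. This changes the moments in Lemma 2 negligibly, since $|\langle\mathbf z\rangle_i|\le\max_l|z_{l,i}|$.

Here $\beta\le(1+o(1))/((1-p)\sqrt N)$ and $\beta|a|=O(1/K)$, so Lemma A2 applies.

By symmetry, one may condition on offspring $1,\dots,\mu$ being selected. Before conditioning, their mean $\boldsymbol\zeta$ on $J$ has law $\mathcal N(\mathbf 0,\mathbf I/\mu)$ and is independent of the deviations $\mathbf w_k=\mathbf z_{k,J}-\boldsymbol\zeta$. The density of $\langle\mathbf z\rangle_J$ with respect to this law is therefore

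$$r(\boldsymbol\zeta)=\frac{\mathrm E\,L\big(a(\boldsymbol\zeta+\mathbf w_1),\dots,a(\boldsymbol\zeta+\mathbf w_\mu),a(\mathbf z_{\mu+1,J}),\dots,a(\mathbf z_{\lambda,J})\big)}{L(\mathbf 0)}, \tag{19}$$

where $\boldsymbol\zeta$ is held fixed in the expectation.

*Proof of Lemma 1.* Raising one $\zeta_j$ by $t\in[0,1]$ raises each of the first $\mu$ offsets by an amount in $[0,t]$. By monotonicity of $L$ and Lemma A2, this multiplies $r$ by at least $e^{-\mu bt}$, where $b=(1+o(1))c\beta$.

Hence $r(\boldsymbol\zeta)\exp(\mu b\sum_j\zeta_j)$ is coordinatewise nondecreasing. Up to a constant factor, it is the density of $\langle\mathbf z\rangle_J$ with respect to $\mathcal N(-b\mathbf 1,\mathbf I/\mu)$. Now (M) gives (6). ∎

*Proof of Lemma 2.* Lemma A2 gives $r=1+o(1)$ uniformly, which yields the second moment.

Since $u_i\ge K$, the function $a(z)$ is $z$ truncated to $[-K,K]$. The integrand in (19) is Lipschitz and nonincreasing in $\zeta$. Its derivative is at most $-(1-o(1))\mu cL(\mathbf 0)/\sqrt N$ when all $|\zeta+w_k|<K$, which has probability $1-o(1)$. Gaussian integration by parts gives

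$$\mathrm E\langle\mathbf z\rangle_i=\mathrm E[\zeta r(\zeta)]=\mu^{-1}\mathrm E[r'(\zeta)]\le-(1-o(1))c/\sqrt N.\qquad∎$$

## Appendix C. Derivation of the Bounds on the SAR

This appendix proves Lemma 3. Scale to $\sigma=1$. For one offspring, let $s=e^{\tau n}$ and

$$D=\max_{|S|\ge m}\sum_{i\in S}(u_i+sz_i)-\sum_iu_i,\qquad m=\lfloor(1-p)N-N^{2/3}\rfloor.$$

Let $S^*$ be the maximizing set.

Since $|\Phi(-u/s)-\Phi(-u)|\le C|\ln s|$, Hoeffding's inequality shows that at most $N-m$ coordinates are repaired, except with negligible probability. In that case, $D$ is the fitness change and $S^*$ is the set of unrepaired coordinates.

Because $|D|\le s\sum_i|z_i|$, the variables below have moments polynomial in $N$. Events of negligible probability thus contribute negligibly, and the offspring may be ranked by $D$.

### A. The Selection Weight

Let $G$ be the distribution function of $D$. Applying Lemma A1 given $s$, and then Jensen's inequality to the concave function $\mathcal I$, yields

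$$G'(y)\le\frac{\sqrt N}m\big(\mathcal I(G(y))+C\tau\big). \tag{20}$$

Define

$$\pi(t)=\frac\lambda\mu\Pr[\operatorname{Bin}(\lambda-1,t)\le\mu-1],\qquad k=-\pi'\ge0,\qquad\omega=\pi\circ G.$$

For any function $h$ of an offspring, $\mathrm E\langle h\rangle=\mathrm E[h\,\omega(D)]$. By (20), $-C/\sqrt N\le\omega'\le0$. From (2) and Gaussian integration by parts, the following integrals over $(0,1)$ are obtained:

$$\int\pi=1,\quad\int\pi\Phi^{-1}=-c,\quad\int k\mathcal I=c,\quad\int k\mathcal I\Phi^{-1}=-e_{11}. \tag{21}$$

Integration by parts in $z_i$ gives

$$\mathrm E[sz_i\omega(D)]=\mathrm E[s^2\omega'(D)\,1_{i\in S^*}]\ge-C/\sqrt N.$$

This is (9).

For the SAR, use $\mathrm E[e^{\tau n}h(n)]=e^{\tau^2/2}\mathrm E[h(n+\tau)]$. Up to a negligible error, it yields

$$\psi=e^{\tau^2/2}-1+\mathrm E[\chi\,\omega'(D)\,\partial_nD],\qquad\chi=e^{\tau^2/2}\int_0^\tau e^{nt-t^2/2}\,\mathrm dt. \tag{22}$$

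Here $\chi>0$, and $\chi=(1+o(1))\tau$ for $|n|\le K$.

One has $\partial_nD=\tau s\sum_{i\in S^*}z_i$. Given $s\le2$, the sum of the $z_i$ over the unrepaired coordinates has mean $\sum_i\phi(u_i/s)\le C\sum_ie^{-2u_i}$ and variance at most $N$. Together with (22), this proves (10).

### B. The Distribution of the Fitness Change

The fitness change is $s\sum_iz_i+V$ with $V=\sum_i(u_i+sz_i)_-$. Put $P=\mathrm E[V]/\sqrt N$. Since $\mathrm E[V\mid s]$ increases with $s$,

$$P\ge R/(2\sqrt N). \tag{23}$$

If $j$ coordinates are repaired, the squared gradient of $V$ in $(n,\mathbf z)$ is at most $s^2j(1+\tau^2\|\mathbf z\|^2)$. Hence $\operatorname{Var}V\le C(p+o(1))N$ by (G).

Let $q=G^{-1}/\sqrt N$. The $L^2$ distance of two quantile functions is at most that of the underlying variables. Comparing $D/\sqrt N$ with $P+\sum_iz_i/\sqrt N$ therefore gives

$$\|q-P-\Phi^{-1}\|_{L^2(0,1)}\le C\sqrt p+o(1),\qquad\|q_-\|_{L^2(0,1)}\le C. \tag{24}$$

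By (21), it follows that

$$\mathrm E\langle D\rangle/\sqrt N=\int\pi q\le P-c+C\sqrt p+o(1). \tag{25}$$

### C. The Upper Bound on the SAR

As a function of $s$, $D$ is convex and vanishes at $s=0$. Hence $\partial_nD=\tau s\,\partial_sD\ge\tau D$. From (22),

$$\psi/\tau^2\le\tfrac12-(1-o(1))\,\mathrm E[|\omega'(D)|D_+]+(1+o(1))\,\mathrm E[|\omega'(D)|D_-]+o(1). \tag{26}$$

Except with negligible probability, $|n|\le K$, $|\sum_iz_i|\le K\sqrt N$, and $\|\mathbf z\|\le\sqrt N+K$. Apply the Cauchy–Schwarz inequality on the complement of $S^*$. Since $\alpha\le1$, this gives

$$\tau\Big|\sum_{i\in S^*}z_i\Big|\le K+(1+o(1))\sqrt{N-|S^*|}.$$

Consequently, on this event the gradient in $(n,\mathbf z)$ satisfies

$$\|\nabla D\|^2=s^2|S^*|+\tau^2s^2\Big(\sum_{i\in S^*}z_i\Big)^2\le(1+o(1))N.$$

Now apply (5) with $h(y)=|\omega'(y)|y_+$ and substitute $t=G(y)$. For the negative part, use (20) and $N/m\le1+2p+o(1)$. The results are

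$$\mathrm E[|\omega'(D)|D_+]\ge(1-o(1))\int k\mathcal Iq_+-o(1),$$

$$\mathrm E[|\omega'(D)|D_-]\le(1+2p+o(1))\int k(\mathcal I+C\tau)q_-.$$

Insertion into (26), together with (21) and (24), yields

$$\psi/\tau^2\le\tfrac12+e_{11}-(1-o(1))cP+C\sqrt p+o(1). \tag{27}$$

### D. Combination of Both Bounds

By (7), there is $\theta\in(0,c)$ with $2\kappa:=\theta c-\frac12-e_{11}>0$. Adding $\theta$ times (25) to (27) gives

$$\frac{\mathrm E[Z_{g+1}]-Z_g}{\tau^2\sigma_g}\le-2\kappa-(c-\theta-o(1))P+C\sqrt p+o(1).$$

Choose $p_0>0$ with $C\sqrt{p_0}\le\kappa/2$. If $p\le p_0$, the right side is at most $-\kappa$ for large $N$. If $p>p_0$, then (4) and (23) show that $P$ is at least a constant times $\sqrt N$, and the right side tends to $-\infty$. This proves (8). ∎

## Appendix D. Derivation of the Transient Behavior

This appendix proves Lemma 4. Constants may depend on $\sigma^*$, but not on $\delta$. Let $\nu$ be the minimum of $M$ and the first generation with $\sigma_g\notin[\sigma_0/2,2\sigma_0]$.

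### A. The Mutation Strength

Define $h(t)=\int_0^{t_+}(1-v)_+(1-e^{-v/\sigma_0})\,\mathrm dv$. Then $h\le h(1)$ and $0\le h'\le1$. Further, $h'$ is Lipschitz and, almost everywhere,

$$h''(v)\ge(2\sigma_0)^{-1}e^{-v/\sigma_0}\,1_{0<v<1/2}-1.$$

Let $g<\nu$ and $\Delta=\langle\tilde\sigma\mathbf z\rangle_i$. One has $h(x_i^{(g+1)})\ge h(x_i^{(g)}+\Delta)$. With a fixed positive probability, all $n_l\ge0$ and all $z_{l,i}\ge1$, which forces $\Delta\ge\sigma_0/2$. Taylor's formula, (9), and $\mathrm E\Delta^2\le C/N$ therefore give, conditionally on the past,

$$\mathrm E[h(x_i^{(g+1)})]-h(x_i^{(g)})\ge C^{-1}\sigma_0e^{-x_i^{(g)}/\sigma_0}-C/N.$$

For $x_i^{(g)}>1/4$, the first term on the right is absorbed by the second.

Sum this over $g<\nu$. The left side has nonpositive expectation because $h\le h(1)$. Hence

$$\mathrm E\sum_{g<\nu}e^{-x_i^{(g)}/\sigma_0}\le C\delta\sqrt N.$$

Since $2u_i\ge x_i^{(g)}/\sigma_0$ before $\nu$, (10) implies $\mathrm E\sum_{g<\nu}|\psi_g|\le C\delta$. The martingale part of $\sigma_{g\wedge\nu}/\sigma_0$ has variance at most $C\tau^2M\le C\delta$. By the inequalities of Markov and Chebyshev,

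$$\Pr[\nu<M]\le C\delta. \tag{28}$$

### B. The Spread of the Coordinates

Let $F_g=\{i:x_i^{(g)}\ge1/2\}$. Let $\nu'$ be the minimum of $\nu$ and the first generation with $|F_g|<N/2$.

For $g<\nu'$, let $\bar z_l$ be the mean of $\mathbf z_l$ over $F_g$, and let $\bar z_l'$ be an independent copy of it. Put $z'_{l,i}=z_{l,i}-\bar z_l+\bar z_l'$ for $i\in F_g$, and use fresh standard normal variables for the other coordinates. Then $\mathbf z'_l$ is standard normal and independent of $n_l$, $\bar z_l$, and $(z_{l,i})_{i\notin F_g}$.

Except with negligible probability, no coordinate in $F_g$ is repaired. The ranking then agrees with one computed from $n_l$, $\bar z_l$, and $(z_{l,i})_{i\notin F_g}$ alone. Use this ranking. Given these variables and the past, $\langle\tilde\sigma\mathbf z'\rangle$ has law $\mathcal N(\mathbf 0,v_g\mathbf I)$ with $v_g=\langle\tilde\sigma^2\rangle/\mu$. For $i\in F_g$,

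$$x_i^{(g+1)}=x_i^{(g)}+\langle\tilde\sigma\mathbf z'\rangle_i+r_g,\qquad r_g=\langle\tilde\sigma(\bar z-\bar z')\rangle,\qquad\mathrm E|r_g|\le C/N.$$

By (B), the partial sums of $\langle\tilde\sigma\mathbf z'\rangle$ equal $\mathbf W(V_g)$ with $V_g=\sum_{j<g}v_j$. Except with negligible probability, $g/(C_1N)\le V_g\le C_1g/N$ for $g\le\nu'$, with a constant $C_1$. Except with probability $C\delta$, also $\sum_{g<\nu'}|r_g|\le1/4$.

Call $i$ *good* if $W_i\ge-1/4$ on $[0,C_1\delta]$. On the events just described, induction over $g\le\nu'$ shows that a good coordinate stays in $F_g$ and satisfies

$$x_i^{(g)}\ge3/4+W_i(V_g).$$

For small $\delta$, each $i$ is good with probability at least $3/4$, independently. Hence more than $N/2$ coordinates are good with probability $1-o(1)$. In that case $\nu'=\nu$, and $f_g\ge N/4$ for all $g\le\nu$.

Finally, consider the event that $i$ is good and $W_i\ge\ell$ on $[\delta/(2C_1),C_1\delta]$. It has a probability $2\rho>0$ that does not depend on $N$. With probability $1-o(1)$, it holds for at least $\rho N$ coordinates. If $\nu=M$, all of them satisfy $x_i^{(M)}>\ell$.

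Together with (28), the total failure probability is at most $C\delta+o(1)$. This is below $\eta$ for sufficiently small $\delta$ and all large $N$. ∎
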